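# Pacing and the Cost of Bursts in Multi-Stage $(k,l)$ Fork-Join Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among all arrival processes of a given rate, evenly paced arrivals minimize the mean delay of a standard fork-join network. We ask whether this remains true under $l$-out-of-$k$ redundancy, and how much random arrivals cost. We consider $h$ stages in tandem without cancellation of tasks, with a fixed code rate $\alpha\in(0,1)$ and iid light-tailed service times that have a regular density. The answers depend on one function, the $\alpha$-quantile $q(a)$ of the sojourn time of a single server with constant inter-arrival time $a$. For renewal arrivals with finite variance, the mean end-to-end delay is $hq(a)+\mathcal O(h/\sqrt k+\sqrt h)$ for all $h$ and $k$. As $h,k\to\infty$, the least mean delay per stage over all stationary ergodic arrivals converges to the lower convex envelope of $q$. Pacing is therefore asymptotically optimal for log-concave service densities, but it can be worse than bursty traffic by an arbitrarily large factor. Finally, if $k\ge h^{2/3+\varepsilon}$ and $q$ has a second-order expansion at $a$, renewal arrivals with variance $\sigma^2$ and finite fourth moment have mean delay $hq(a)+0.996\ldots(\sigma^4q''(a)h)^{1/3}+o(h^{1/3})$. The second term can have either sign.

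## I. Introduction

A $(k,l)$ fork-join system divides each job into $k$ tasks and releases the job as soon as $l$ of them are complete. In a multi-stage network, the job is then divided again, as when a message is decoded and re-encoded at each relay of a multi-path connection. Tasks that are in transit usually cannot be recalled, so the remaining $k-l$ tasks continue to occupy their servers.

For $l=k$, the role of the arrival process is well understood. The network is max-plus linear, and the delay is a convex function of the arrival times. By Jensen's inequality, evenly paced arrivals minimize its mean. Results of this type are classical for single queues [3], [4] and fork-join queues [5]. Linearity also underlies the network calculus principle that bursts are paid only once [6], and the description of long tandems by last-passage percolation [7]. For $l<k$, the join takes an order statistic, and both linearity and convexity are lost. Work on such systems has concentrated on a single stage, including delay bounds and approximations [8], [9] and stability [10].

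The closest work is that of Fidler and Jiang [1], who introduce the multi-stage model used here. They replace each stage by a latency-rate envelope and obtain end-to-end delay bounds in $\mathcal O(h\ln(hk))$. For independent stages and $l=k$, Fidler, Walker, and Jiang [2] improve the growth to $\mathcal O(h\ln k)$. These results are upper bounds. They neither determine the delay per stage nor tell which of two arrival processes performs better.

We answer both questions for a fixed code rate $\alpha$ and iid service times that satisfy Def. 1 below. Let $q(a)$ be the $\alpha$-quantile of the D|GI|1 sojourn time with inter-arrival time $a$.

- Th. 1 gives non-asymptotic upper and lower bounds for renewal arrivals with finite variance. They identify $q(a)$ as the delay per stage when $h,k\to\infty$ at any relative speed.
- Th. 2 shows, in the same limit, that the best stationary ergodic arrivals achieve the lower convex envelope of $q$. The ratio of $q$ to its envelope can be arbitrarily large.
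- Th. 3 determines the mean cost of renewal arrivals with finite fourth moment, provided that $k\ge h^{2/3+\varepsilon}$ and $q$ has a second-order expansion at $a$. The cost is an explicit multiple of $h^{1/3}$, up to smaller terms, and it can be negative.

Several ingredients have precedents. We sum moment generating functions (MGFs) over paths as in [2], [11]. Comparing a monotone scheme with smooth test functions is the method of Barles and Souganidis [12], applied to deterministic growth models in [13]. The transport of initial fluctuations along characteristics is familiar from random growth [14]. So is, in other contexts, the appearance of Brownian motion minus a parabola in cube-root corrections [15], [16]. The additional difficulty here is that each stage is both random and non-convex. We handle it by adapting the test functions to the service times.

Sec. II defines the model and derives the two-sided bounds. Sec. III treats optimal traffic shaping, and Sec. IV the cost of renewal arrivals. Sec. V concludes. The longer proofs are in the appendix.

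## II. Multi-Stage $(k,l)$ Fork-Join Networks

### A. Network Model

We use the notation of [1] in steady state, so that jobs are labeled by $n\in\mathbb Z$. Job $n$ arrives at time $A(n)$, and $A(m,n)=A(n)-A(m)$. Its task at server $i\in[1,k]$ of stage $j\in[1,h]$ has service time $S_i^j(n)$, and $S_i^j(m,n)=\sum_{\nu=m}^nS_i^j(\nu)$. The servers are work-conserving and first-in first-out. With $D^0=A$, the departures from stage $j$ are

$$D^j(n)=l\text{th smallest over }i\in[1,k]\text{ of }\ \sup_{\nu\le n}\{D^{j-1}(\nu)+S_i^j(\nu,n)\}.\tag{1}$$

The end-to-end sojourn time is $T=D^h(0)-A(0)$. Throughout, $l=\lceil\alpha k\rceil$ for a fixed code rate $\alpha\in(0,1)$.

We also apply (1) to inputs that are not increasing, and we delete a job by giving it the arrival time $-\infty$. A stage is *monotone*: a pointwise larger input gives a pointwise larger output. Further, adding a constant to the input adds that constant to the output.

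**Definition 1.** A service time $S$ is *regular* if $\mathsf E[e^{\theta S}]<\infty$ for some $\theta>0$ and $S$ has a density $f$ of bounded variation that, for some $s_0\ge0$, vanishes below $s_0$ and is positive and locally Lipschitz on $(s_0,\infty)$.

Exponential, shifted exponential, Erlang, and hyperexponential times are regular. We assume throughout that all $S_i^j(n)$ are iid, regular, and independent of the arrivals, and we write $s=\mathsf E[S]$.

Arrivals are *paced with period $b$* if $A(n)=bn$. A single server then has sojourn time

$$\tau_b=\sup_{m\ge0}\{S(-m,0)-bm\}=S(0)+W_b,$$

where the waiting time $W_b$ is independent of $S(0)$. For $b>s$, let $G_b$ be the distribution function of $\tau_b$, and define $q(b)$ by

$$G_b(q(b))=\alpha .$$

Let $Q_b^j(n)$ be the sojourn time that job $n$ would have at stage $j$ if the input of that stage were paced with period $b$. It is distributed as $Q_b$, the $l$th smallest of $k$ independent copies of $\tau_b$.

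The letters $c,C$ denote positive constants that may change from line to line and never depend on $h$ or $k$.

### B. Two-Sided Delay Bounds

For $\nu\le n$, the input $D^{j-1}(\nu)$ lies between the two paced sequences of period $b$ that bound it most tightly from below and above. Monotonicity gives

$$\inf_{\nu\le n}\{D^{j-1}(\nu)+b(n-\nu)\}\le D^j(n)-Q_b^j(n)\le\sup_{\nu\le n}\{D^{j-1}(\nu)+b(n-\nu)\}.\tag{2}$$

The non-linear stage is thus enclosed between a min-plus and a max-plus linear system, and both can be concatenated.

**Theorem 1.** *Let the inter-arrival times be iid with mean $a>s$ and variance $\sigma^2\in[0,\infty)$. For all $h,k\ge1$, $\theta>0$, $0<\delta<(a-s)/2$, and either choice of sign,*

$$\pm\mathsf E[T]\le\frac h\theta\ln\frac{\mathsf E[e^{\pm\theta Q_{a\mp2\delta}}]}{1-e^{-\theta\delta}}+\frac{\sigma^2}{2\delta}.\tag{3}$$

*Further, with $C$ depending only on $\alpha$, $a$, $\sigma$, and the law of $S$,*

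$$\mathsf E\,|T-hq(a)|\le C\left(\frac h{\sqrt k}+\sigma\sqrt h\right).\tag{4}$$

The proof is in the appendix. The bound contains no factor $\ln h$, so a fixed large $k$ gives the same relative accuracy in arbitrarily long networks.

*Exponential Servers:* For exponential service with rate $\mu$, the time $\tau_b$ is exponential with the rate $\gamma(b)\in(0,\mu)$ that solves $\mu-\gamma=\mu e^{-\gamma b}$. Hence

$$q(b)=-\ln(1-\alpha)/\gamma(b).\tag{5}$$

For $\mu=1$, $a=2$, and $\alpha=1/2$, the delay per stage is $q(a)\approx0.870$. For large $k$, the envelopes of [1] cannot give less than $\min_\theta\theta^{-1}\ln(2/(1-\theta))\approx2.68$.

## III. Traffic Shaping

Suppose that a source can choose its arrival process, subject only to the mean rate. Let $T^*_{h,k}(a)$ be the infimum of $\mathsf E[T]$ over all stationary ergodic sequences of non-negative inter-arrival times with mean $a$. Define the lower convex envelope

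$$\check q(a)=\inf\{\lambda q(b_1)+(1-\lambda)q(b_2):\ \lambda b_1+(1-\lambda)b_2=a,\ \lambda\in[0,1],\ b_1,b_2>s\}.$$

**Theorem 2.** *For every $a>s$,*

$$\lim_{\min\{h,k\}\to\infty}\frac{T^*_{h,k}(a)}h=\check q(a).$$

*The limit is unchanged if the infimum is restricted to inter-arrival times that form a Markov chain with at most two states.*

The upper bound follows by switching slowly between two periods. The main part of the proof, in the appendix, shows that no arrival pattern on any time scale does better. By Th. 1, pacing is asymptotically optimal exactly where $q(a)=\check q(a)$.

*Log-Concave Servers:* Let $f$ be log-concave. For each $L$, the constraints $S(-m,0)-bm\le x$ for $m\le L$ define a convex set of $(b,x)$ and the service times. By Prékopa's theorem [17], marginals of log-concave functions are log-concave. Letting $L\to\infty$ shows that $G_b(x)$ is log-concave in $(b,x)$. The epigraph $\{(b,x):G_b(x)\ge\alpha\}$ of $q$ is therefore convex, and pacing is asymptotically optimal at every stable load.

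*Servers with Stragglers:* If a few tasks take much longer than the rest, the conclusion can be reversed.

**Corollary 1.** *There is a code rate $\alpha$ such that, for every $R\ge1$, there are a regular service time and $a>s$ with $q(a)>R\,\check q(a)$. For all sufficiently large $h$ and $k$, paced arrivals then have more than $R$ times the mean delay of some two-state Markov arrivals of the same rate.*

*Proof.* Fix $z>2R$. First let $S$ take the values $0,1,z$ with probabilities $1-2p,p,p$, and set $1-\alpha=5p/2$. Then

$$\mathsf P[\tau_z>0]=2p,\qquad\mathsf P[\tau_{z-1}\ge1]\ge3p-2p^2,\qquad\mathsf P[\tau_{z/2}>1]\le2p+\mathcal O(p^2).$$

The first identity holds since $W_z=0$. The second event occurs if $S(0)\ge1$ or $S(-1)=z$. The third requires $S(0)=z$, or $S(-1)=z$, or at least $\max\{2,m/2\}$ non-zero terms in $S(-m,0)$ for some $m$. The last possibility has probability at most $\sum_m2^{m+1}(2p)^{\max\{2,m/2\}}=\mathcal O(p^2)$, uniformly in $z$.

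Fix $p$ small, independently of $z$, so that only the second probability exceeds $5p/2$ and the other two are strictly below it. Now add to each service time an independent Erlang-2 variable multiplied by $\epsilon>0$. The resulting law is regular. As $\epsilon\downarrow0$, the three sojourn times decrease almost surely to their original values. Thus $q(z-1)\ge1$, $q(z)\to0$, and $\limsup q(z/2)\le1$. Since

$$z-1=\frac2z\cdot\frac z2+\Bigl(1-\frac2z\Bigr)z,$$

we get $\limsup\check q(z-1)\le2/z<1/R$. Take $a=z-1$ and $\epsilon$ small, and apply Th. 1 and Th. 2. ∎

In this lightly loaded example, pacing makes slightly too many servers late for every job. The two-rate source sends a small fraction of the jobs faster, which hardly affects their quantile. The time saved lets the redundancy mask the stragglers for all other jobs.

## IV. The Cost of Renewal Arrivals

Th. 1 limits the effect of the variability of renewal arrivals to order $\sqrt h$. In wide networks, the term of that order has mean zero, and the mean cost appears at the next scale. Let

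$$M=\max_{t\in\mathbb R}\{B(t)-t^2/2\},$$

where $B$ is a two-sided standard Brownian motion. It is known that $\mathsf E[M]=0.99619\ldots$ [16, (2.5)].

**Theorem 3.** *Let the inter-arrival times be iid with mean $a>s$, variance $\sigma^2\ge0$, and finite fourth moment. Assume that*

$$q(a+p)=q(a)-vp+\kappa p^2/2+o(p^2)\quad\text{as }p\to0.\tag{6}$$

*Let $h\to\infty$ with $k\ge h^{2/3+\varepsilon}$ for a fixed $\varepsilon>0$. With $n_*=\lfloor vh\rfloor$, define $X_h$ by*

$$T=hq(a)+\bigl(an_*-A(-n_*,0)\bigr)+h^{1/3}X_h .$$

*Then $X_h$ converges in distribution to $(\sigma^4\kappa)^{1/3}M$, where the cube root has the sign of $\kappa$, and*

$$\mathsf E[T]=hq(a)+\mathsf E[M]\,(\sigma^4\kappa h)^{1/3}+o(h^{1/3}).\tag{7}$$

The proof is in the appendix. The case $\sigma=0$ is pacing, so the second term of (7) is the cost of random arrivals relative to paced ones. The theorem also shows that $(T-hq(a))/\sqrt h$ is asymptotically normal with variance $v\sigma^2$.

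The exponent $1/3$ has a simple interpretation. The delay of job $0$ is governed by the arrivals near job $-n_*$. Over a distance of $m$ jobs, these fluctuate by $\sigma\sqrt m$, whereas the curvature of $q$ contributes $m^2/(2|\kappa|h)$. The two terms balance when $m$ is of order $h^{2/3}$. Regarding the condition on $k$, note that at $k=h^{2/3}$ a change of $\alpha$ by $1/k$ already changes $hq(a)$ by order $h^{1/3}$.

*M|M|1 Servers:* For $\mu=1$ and $x=1/\gamma(b)$, we have $b=x\ln(x/(x-1))$. This function is decreasing and has second derivative $1/(x(x-1)^2)>0$. By (5), condition (6) holds with $\kappa>0$ at every stable load. For Poisson arrivals with $a=2$ and $\alpha=1/2$, we get $\kappa\approx0.673$. With rounded coefficients, (7) reads

$$\mathsf E[T]=0.870\,h+2.20\,h^{1/3}+o(h^{1/3}).$$

**Corollary 2.** *If $f$ is Lipschitz on all of $\mathbb R$, then (6) holds for almost every $a>s$. For the service times constructed in Cor. 1, $\kappa<0$ on a set of $a$ of positive measure. At these $a$ and under the assumptions of Th. 3, every renewal process with $\sigma>0$ has a smaller mean delay than paced arrivals once $h$ is large enough.*

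In particular, Poisson arrivals can outperform paced arrivals by an amount that grows with the length of the network.

## V. Conclusions

For iid regular service times and a fixed code rate, the quantile function of one D|GI|1 server describes long and wide $(k,l)$ fork-join networks. Its value is the delay per stage, and its convex envelope is the limit of traffic shaping. For $k\ge h^{2/3+\varepsilon}$, its curvature gives the size and the sign of the cost of renewal arrivals. Smoothing the traffic, which never increases the mean delay for $l=k$, can thus be harmful under redundancy. We have not determined the cost of renewal arrivals for fixed $k$, where the randomness of the service times may contribute on the same scale.

## VI. Appendix

For $b>s$, choose $\theta>0$ with $\mathsf E[e^{\theta S}]<e^{\theta b}$. Chernoff's bound and a geometric sum give, for $L,x\ge0$,

$$\mathsf P[\exists m\ge L:\ S(n-m,n)\ge bm+x]\le Ce^{-c(L+x)}.\tag{8}$$

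A stage is *truncated at $L$* if the supremum in (1) is restricted to $\nu\in[n-L,n]$. Truncation preserves monotonicity and can only decrease the output.

**Lemma 1.** *For $b,b'$ in a compact subset of $(s,\infty)$, there are $x_0,c,C>0$ such that:*

1. *$G_b(q(b)+x)\ge\alpha+cx$ and $G_b(q(b)-x)\le\alpha-cx$ for $x\in[0,x_0]$;*
2. *$\|W_b-W_{b'}\|_2+|q(b)-q(b')|\le C|b-b'|$;*
3. *$\mathsf E[\exp(c\sqrt k\,|Q_b-q(b)|)]\le C$ for all $k$.*

*Proof.* The density of $\tau_b$ at $x$ lies between $\mathsf P[W_b=0]f(x)$ and $\sup f$, and $\mathsf P[W_b=0]\ge c$. The quantile $q(b)$ is bounded, and it is at least the $\alpha$-quantile of $S$, which exceeds $s_0$. This proves 1).

The variable $W_b$ is non-negative, convex, and non-increasing in $b$. For $s<b_0<b<b'$, it follows that

$$0\le W_b-W_{b'}\le(b'-b)W_{b_0}/(b-b_0).$$

By (8), $W_{b_0}$ has finite moments. Hence $|G_b-G_{b'}|\le C|b-b'|$, and 2) follows with 1).

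For $x\le x_0$, part 1) and Hoeffding's inequality give $\mathsf P[|Q_b-q(b)|>x]\le2e^{-ckx^2}$. For large $x$, this event requires at least $(1-\alpha)k$ of the sojourn times to exceed $x$. By (8), its probability is then at most $2^k(Ce^{-cx})^{(1-\alpha)k}\le e^{-c'kx}$. Monotonicity in $x$ covers the intermediate range. Thus $\mathsf P[\sqrt k|Q_b-q(b)|>z]\le2e^{-c\min\{z,z^2\}}$, which proves 3). ∎

**Lemma 2.** *For $b>s$ and $N\ge1$, there is an event that depends only on the service times, has probability at least $1-(Ck)^he^{-cN}$, and has the following property. For every input with $A(n)\le A(0)+bn$ for $n\le0$, deleting the jobs $n<-N$ leaves $D^h(0)$ unchanged.*

*Proof.* Let $\tilde D^j$ be the departures after the deletion. Let $\bar D^j$ be the departures of the $(k,k)$ network whose input is $A(n)$ for $n<-N$ and $-\infty$ otherwise. The $l$th smallest of the numbers $\max\{x_i,y_i\}$ is at most the larger of the $l$th smallest $x_i$ and the largest $y_i$. By induction, $\tilde D^j\le D^j\le\max\{\tilde D^j,\bar D^j\}$.

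Since $\tilde D^h(0)\ge A(0)$, it suffices that $\bar D^h(0)\le A(0)$. This holds if

$$\sum_{j=1}^hS^j_{i_j}(n_{j-1},n_j)\le b|n_0|$$

for all servers $i_1,\dots,i_h$ and all $n_0\le\dots\le n_h=0$ with $n_0<-N$. Choose $\theta$ with $\mathsf E[e^{\theta S}]e^{-\theta b}=e^{-2c}<1$. By Chernoff's bound and the union bound, the condition fails with probability at most $\bigl(k\,\mathsf E[e^{\theta S}]/(1-e^{-c})\bigr)^he^{-cN}$. ∎

### Proof of Th. 1

Let $w(m)=am-A(-m,0)$, and define

$$Z^\pm=\sup_{m\ge0}\{\pm w(m)-\delta m\},\qquad Y^\pm=\sup_{n_1\le\dots\le n_h=0}\Bigl\{\pm\sum_{j=1}^hQ^j_{a\mp2\delta}(n_j)-\delta|n_1|\Bigr\}.$$

Recursive insertion of (2) with $b=a\mp2\delta$ gives

$$\pm T\le\sup_{n_0\le\dots\le n_h=0}\Bigl\{\pm w(|n_0|)-2\delta|n_0|\pm\sum_{j=1}^hQ^j_{a\mp2\delta}(n_j)\Bigr\}\le Z^\pm+Y^\pm.\tag{9}$$

Kingman's bound [18] for the supremum of a random walk with drift $-\delta$ and variance $\sigma^2$ gives $\mathsf E[Z^\pm]\le\sigma^2/(2\delta)$. For a fixed path, the $h$ terms in $Y^\pm$ are independent. Summing over paths,

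$$\mathsf E[e^{\theta Y^\pm}]\le\left(\frac{\mathsf E[e^{\pm\theta Q_{a\mp2\delta}}]}{1-e^{-\theta\delta}}\right)^h.\tag{10}$$

Jensen's inequality yields (3).

Next, take $\theta=c\sqrt k$ and $\delta=c(k^{-1/2}+\sigma h^{-1/2})$ with $c$ small. Then $\theta\delta\ge c^2$, so Lem. 1 and (10) give $\mathsf E[e^{\theta(Y^\pm\mp hq(a))}]\le(Ce^{C\theta\delta})^h$. Any random variable $X$ satisfies $\mathsf E[\max\{X,0\}]\le\theta^{-1}\ln(1+\mathsf E[e^{\theta X}])$. With (9), we obtain

$$\mathsf E|T-hq(a)|\le Ch(1/\theta+\delta)+\sigma^2/\delta,$$

which proves (4). ∎

### Proof of Th. 2

*Upper bound:* Take $\lambda$ and $b_1\le b_2$ as in the definition of $\check q(a)$. Let the inter-arrival times form a stationary ergodic Markov chain that takes these values with probabilities $\lambda$ and $1-\lambda$. By monotonicity, $T$ is at most the integrable delay under pacing with period $b_1$.

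If the last $N$ inter-arrival times are equal and the event of Lem. 2 occurs for $b=b_1$, then $T$ equals the delay under pacing with that period. For fixed $h$ and $k$, let the switching probabilities tend to zero and then let $N\to\infty$. With (4) for $\sigma=0$,

$$T^*_{h,k}(a)/h\le\lambda q(b_1)+(1-\lambda)q(b_2)+C/\sqrt k.$$

*Lower bound:* Fix $\epsilon>0$. The function $\check q$ is positive, convex, and non-increasing. Take a supporting line at $a$, and tilt it slightly if it is horizontal. This gives $\beta,v>0$ with

$$q(b)\ge\beta-vb\ \text{ for all }b\ge0,\qquad\beta-va\ge\check q(a)-\epsilon.$$

Here $q(b)=\infty$ for $b\le s$, since then $\tau_b=\infty$ almost surely.

Let $q_L(b)$ and $Q^j_{b,L}(n)$ be the analogues of $q(b)$ and $Q_b^j(n)$ under truncation at $L$. Both are non-negative and $L$-Lipschitz in $b$, and $q_L\uparrow q$. By compactness of $[0,\beta/v]$, we can fix $L$ such that $q_L(b)>\beta-vb-\epsilon$ for all $b\ge0$.

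Let $I^j(n)$ be the indicator that $Q^j_{b,L}(n)<\beta-vb-2\epsilon$ for some $b\ge0$. The law of large numbers, applied on a finite grid in $[0,\beta/v]$, shows that $p_k:=\mathsf E[I^j(n)]\to0$ as $k\to\infty$.

Choose $\eta,\delta>0$ with $\eta L^2/2+\delta L\le\epsilon$. Define

$$\varphi(x)=-\frac\eta2\min\{x,0\}^2,\qquad K=\sup_{j\ge0}\{\varphi(L-vj)+j\beta\}\in[0,\infty).$$

To absorb the exceptional pairs $(j,n)$, let $\zeta^0=0$ and

$$\zeta^j(n)=\sup_{\nu\in\mathbb Z}\{\zeta^{j-1}(\nu)+\beta I^j(\nu)-\delta|n-\nu|\}.$$

Each $\zeta^j$ is non-negative, bounded, and $\delta$-Lipschitz. Normalize $A(0)=0$. We claim that for all $n\ge0$,

$$D^j(n)\ge U^j(n):=\varphi(n-vj)+j(\beta-3\epsilon)-K-\zeta^j(n).\tag{11}$$

If $j=0$ or $n<L$, then $U^j(n)\le0\le D^j(n)$. Otherwise, we use induction on $j$. Put $b=\varphi'(n-v(j-1))\ge0$. For $0\le m\le L$, the choice of $\eta$ and $\delta$ gives $U^{j-1}(n-m)\ge U^{j-1}(n)-bm-\epsilon$. Hence

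$$D^j(n)\ge U^{j-1}(n)-\epsilon+Q^j_{b,L}(n)\ge U^{j-1}(n)+\beta-vb-3\epsilon-\beta I^j(n).$$

By concavity, $\varphi(n-vj)\le\varphi(n-v(j-1))-vb$. Also, $\zeta^j(n)\ge\zeta^{j-1}(n)+\beta I^j(n)$. The right-hand side is therefore at least $U^j(n)$, which proves (11).

Since $I^j$ is independent of $\zeta^{j-1}$, induction gives

$$\mathsf E[e^{\theta\zeta^h(n)}]\le\Bigl((1+p_ke^{\theta\beta})\sum_{m\in\mathbb Z}e^{-\theta\delta|m|}\Bigr)^h.$$

Fix $\theta\ge(\ln4)/\epsilon$ so large that the sum is at most $2$. For large $k$, the first factor is also at most $2$, and then $\mathsf E[\zeta^h(n)]\le\epsilon h$ for all $h$. Take $n=\lceil vh\rceil$ in (11). By stationarity,

$$\mathsf E[T]=\mathsf E[D^h(n)]-an\ge h(\check q(a)-5\epsilon)-K-a.$$

No constant depends on the arrival process, and $\epsilon$ was arbitrary. ∎

### Proof of Th. 3

We first determine the response of the network to slowly varying inputs. Adding up the absolute sampling errors of the stages would cost $h/\sqrt k$, which is too large. The next lemma uses their cancellation. We may assume $\varepsilon<2/3$.

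**Lemma 3.** *Fix $a>s$ and $K_0>0$, and let $k\ge h^{2/3+\varepsilon}$. Let $u^0,\dots,u^h$ be deterministic differentiable functions on $\mathbb R$. Assume that their derivatives $p^j$ are bounded by $K_0h^{-1/3}$ in absolute value and are $(K_0/h)$-Lipschitz, and that for all $j\in[1,h]$ and all $n$,*

$$|u^j(n)-u^{j-1}(n)-q(a+p^{j-1}(n))|\le e_h.$$

*For the input $A(n)=an+u^0(n)$ and all large $h$, uniformly over such functions,*

$$\mathsf P\bigl[|D^h(0)-u^h(0)|>he_h+h^{1/3-\varepsilon/3}\bigr]\le h^{-10}.$$

*Proof.* Let $L=\lceil\ln^2h\rceil$, $N=\max\{h^3,k\}$, and $b=(a+s)/2$. We write $\|\cdot\|$ for the maximum norm. Steps 2 to 4 assume $k\le h^3$, and Step 5 treats larger $k$.

*1) Linearization of a server:* For $y\in\mathbb R^{L+1}$, let

$$H(y)=\mathsf P[S(-m,0)\le y_m\text{ for }m=0,\dots,L],\qquad y^*_m=q(a)+am.$$

We claim that in a ball of fixed radius around $y^*$,

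$$|\partial_mH(y)-\partial_mH(y')|\le CL\|y-y'\|.\tag{12}$$

The partial sums have joint density $\prod_{i=0}^Lf(z_i-z_{i-1})$, where $z_{-1}=0$. The derivative $\partial_mH(y)$ is the integral of this density over the face $\{z\le y,\ z_m=y_m\}$. Translating the face from $y$ to $y'$ shifts the argument of each factor by at most $2\|y-y'\|$.

Replace the factors one at a time. When replacing factor $i$, use the constraint $z_m=y_m$ to eliminate another increment with index at most $m$, and bound its factor by $\sup f$. Integrate over the remaining increments. Bounded variation gives $\int|f(x+t)-f(x)|\,dx\le C|t|$, so the change is at most $C\|y-y'\|$. The elimination is impossible only if $m=i=0$, where we use that $f$ is Lipschitz near $q(a)$. This proves (12), including the continuity of the derivatives.

Write $\partial_mH(y^*)=g\pi_m$, where $\pi$ is a probability vector. The number $g$ is the density of the truncated sojourn time at $q(a)$, so $g\le\sup f$. Moreover,

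$$g\pi_0\ge\mathsf P[W_a=0]f(q(a)),\qquad g\pi_1\ge\mathsf P[W_a=0]\int_{s_0}^{q(a)}f(z)f(q(a)+a-z)\,dz.$$

Hence $g,\pi_0,\pi_1\ge c$. The convolution powers of $\pi$ then satisfy

$$\sum_m|\pi^{*t}(m)-\pi^{*t}(m-1)|\le C/\sqrt{1+t}.\tag{13}$$

To verify this, represent $\pi$ as a mixture that with probability $2c$ is a fair coin on $\{0,1\}$. Given that $t'$ of the $t$ steps are coins, the sum is at most twice the largest probability of a binomial$(t',1/2)$ law, which is at most $C/\sqrt{1+t'}$. Averaging over the binomial variable $t'$ gives (13).

*2) A random correction:* Starting from $\psi^0=0$, we define recursively

$$U^j(n)=an+u^j(n)+\psi^j(n).$$

Let $\hat D^j$ be the output of stage $j$, truncated at $L$, for the input $U^{j-1}$. Set

$$V^j(n)=H\bigl((\hat D^j(n)-U^{j-1}(n-m))_{m=0}^L\bigr),\qquad\xi^j(n)=\frac1g\Bigl(V^j(n)-\frac l{k+1}\Bigr),$$

$$\psi^j(n)=\sum_m\pi_m\psi^{j-1}(n-m)+\xi^j(n).\tag{14}$$

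Condition on the service times of stages $1,\dots,j-1$, which determine $U^{j-1}$. The $k$ truncated departure times of job $n$ are then iid, and $V^j(n)$ is their continuous distribution function evaluated at the $l$th smallest of them. Thus $V^j(n)$ has the Beta$(l,k+1-l)$ law.

By [19, Th. 1], a Beta$(r_1,r_2)$ variable $V$ satisfies $\mathsf E[e^{\theta(V-\mathsf EV)}]\le e^{\theta^2/(8(r_1+r_2+1))}$ for all real $\theta$. By Jensen's inequality, a finite sum $\sum_nc_n\xi^j(n)$ with deterministic coefficients therefore has conditional MGF at most $\exp(C\theta^2(\sum_n|c_n|)^2/k)$. No independence between jobs is needed.

We have $\psi^j=\sum_{i\le j}\pi^{*(j-i)}*\xi^i$. Conditioning stage by stage and using (13), the MGF of $\psi^j(n)-\psi^j(n-1)$ is at most $\exp(C\theta^2(\ln h)/k)$. Likewise, the MGF of $\psi^h(0)$ is at most $\exp(C\theta^2h/k)$.

Let $\eta=L/\sqrt k$. By Chernoff's bound, (8), and the union bound, all of the following hold with probability at least $1-h^{-10}$:

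- $|\xi^j(n)|\le\eta$ and $|\psi^j(n)-\psi^j(n-1)|\le\eta$ for all $j$ and $n\in[-2N,0]$;
- $|\psi^h(0)|\le\eta\sqrt h$;
- $S_i^j(n-m,n)<bm$ for all $i,j$, all $n\in[-N,0]$, and all $m>L$;
- the event of Lem. 2 occurs.

We work on this event in Steps 3 and 4.

*3) The error of one stage:* We show that for all $j$ and $n\in[-N,0]$,

$$|\hat D^j(n)-U^j(n)|\le r:=e_h+r_0,\qquad r_0=CL^6\bigl(h^{-1}+h^{-1/3}k^{-1/2}\bigr).\tag{15}$$

Put $p=p^{j-1}(n)$ and $t=\hat D^j(n)-U^{j-1}(n)$. Then $V^j(n)=H(y)$, where

$$y_m=t+(a+p)m+d_m,\qquad d_m=\psi^{j-1}(n)-\psi^{j-1}(n-m)+\mathcal O(L^2/h).$$

With $\Delta=L\eta+L^2/h$, we have $|d_m|\le C\Delta$. Monotonicity of $H$ and (8) give

$$G_{a+p}(t-C\Delta)\le H(y)\le G_{a+p}(t+C\Delta)+Ce^{-cL}.$$

On the other hand, $H(y)=\alpha+g\xi^j(n)+\mathcal O(1/k)=\alpha+\mathcal O(\eta)$. By Lem. 1, $|t-q(a+p)|\le C\Delta$.

Now let $y'_m=q(a+p)+(a+p)m$. Then $H(y')=\alpha+\mathcal O(e^{-cL})$, $\|y-y'\|\le C\Delta$, and $\|y'-y^*\|\le CLh^{-1/3}$. By (12),

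$$H(y)-H(y')=g\sum_m\pi_m(y_m-y'_m)+\mathcal O\bigl(L^2\Delta(\Delta+Lh^{-1/3})\bigr).$$

Divide by $g$ and use $k^{-1/2}\le h^{-1/3}$. Up to an error of at most $r_0$,

$$t=q(a+p)-\psi^{j-1}(n)+\sum_m\pi_m\psi^{j-1}(n-m)+\xi^j(n).$$

By (14), the right-hand side is $q(a+p)+\psi^j(n)-\psi^{j-1}(n)$. The assumption on $u^j-u^{j-1}$ now gives (15).

*4) Comparison:* Truncation decreases the output. By monotonicity, (15), and induction,

$$D^j(n)\ge U^j(n)-jr\quad\text{for }n\in[-N+jL,0].$$

For the upper bound, let $\tilde D^j$ be the departures after deleting the jobs $n<-N$. On $[-N,0]$, all increments of $U^{j-1}$ are at least $b$. For $m>L$ and $-N\le n-m\le n\le0$, it follows that

$$U^{j-1}(n-m)+S_i^j(n-m,n)<U^{j-1}(n).$$

These terms do not contribute to the supremum in (1). Hence (15) and induction give $\tilde D^j(n)\le U^j(n)+jr$ on $[-N,0]$. By Lem. 2, $\tilde D^h(0)=D^h(0)$. For large $h$, we conclude that

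$$|D^h(0)-u^h(0)|\le hr+\eta\sqrt h\le he_h+h^{1/3-\varepsilon/3}.$$

*5) The case $k>h^3$:* Here we take $\psi^j=0$, so that all increments of $U^{j-1}$ on $\mathbb Z$ are at least $b$. Feed one server, truncated or not, with $U^{j-1}$. By (8), the distribution function of the sojourn time of job $n$ at $x$ lies between the two values $G_{a+p}(x\pm CL^2/h)\pm Ce^{-cL}$, where $p=p^{j-1}(n)$.

By Lem. 1 and Hoeffding's inequality, (15) holds for a given $(j,n)$ for both the truncated and the full stage, except with probability $4e^{-ck/h^2}\le4e^{-ck^{1/3}}$. Take a union bound over the $h(k+1)$ pairs and include the event of Lem. 2. The two inductions of Step 4 apply, with the full stage used for the upper bound. ∎

We now prove the theorem by enclosing the arrivals between inputs to which Lem. 3 applies.

*Test inputs:* For $K\ge2$ and $t>0$, let

$$\Gamma_t(x)=\max_{|p|\le K}\{px-tp^2/2\}.$$

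This is the parabola $x^2/(2t)$, continued linearly where its slope reaches $\pm K$. It satisfies $\partial_t\Gamma_t=-(\partial_x\Gamma_t)^2/2$. For $y\in\mathbb R$, a choice of sign, and a fixed $t>0$ with $t\mp\kappa>0$, define

$$u^j(n)=jq(a)\pm h^{1/3}\,\Gamma_{t\mp\kappa j/h}\!\left(\frac{n+n_*(1-j/h)}{h^{2/3}}-y\right).\tag{16}$$

Regard $j\in[0,h]$ and $n$ as real variables. The slope $p=\partial_nu$ satisfies $|p|\le Kh^{-1/3}$, and it is $\mathcal O(1/h)$-Lipschitz in both variables. Further,

$$\partial_ju=q(a)-(n_*/h)p+\kappa p^2/2 .$$

By (6), Lem. 3 applies with $e_h=o(h^{-2/3})$, uniformly in $y$. With probability at least $1-h^{-10}$, the input $an+u^0(n)$ therefore gives

$$D^h(0)=hq(a)\pm h^{1/3}\Gamma_{t\mp\kappa}(y)+o(h^{1/3}).\tag{17}$$

*Enclosing the arrivals:* Shift time so that $A(-n_*)=-an_*$. Then $X_h=h^{-1/3}(D^h(0)-hq(a))$. Define $\omega_h$ by linear interpolation of

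$$\omega_h\bigl((n+n_*)/h^{2/3}\bigr)=h^{-1/3}(A(n)-an).$$

Assume first that $\kappa\ge0$, and let

$$\Psi_K^+(\omega)=\sup_x\{\omega(x)-\Gamma_{\kappa+1/K}(x)\},$$

$$\Psi_K^-(\omega)=\max_{|y|\le K}\Bigl\{\inf_x\{\omega(x)+\Gamma_{1/K}(x-y)\}-\Gamma_{\kappa+1/K}(y)\Bigr\}.$$

Condition on the arrivals. The test input with the upper sign, $t=\kappa+1/K$, and $y=0$ lies above $A$ after adding the constant $h^{1/3}\Psi_K^+(\omega_h)$. The test input with the lower sign and $t=1/K$ lies below $A$ after adding $h^{1/3}\inf_x\{\omega_h(x)+\Gamma_{1/K}(x-y)\}$. In the latter, we choose the $y$ that attains $\Psi_K^-(\omega_h)$, which depends only on the arrivals. Monotonicity and (17) give

$$\Psi_K^-(\omega_h)-o(1)\le X_h\le\Psi_K^+(\omega_h)+o(1).\tag{18}$$

The $o(1)$ terms are deterministic, and (18) holds outside an event of conditional probability at most $2h^{-10}$.

This event contributes $o(1)$ to $\mathsf E|X_h|$. Indeed, (9) with a fixed $\delta$ gives $0\le T\le Z^++Y^+$. The variables $Z^+$ and $|an_*-A(-n_*,0)|$ depend only on the arrivals and have means $\mathcal O(h)$. For $Y^+$, we use the Cauchy–Schwarz inequality and $\mathsf E[(Y^+)^2]=\mathcal O(h^2)$, which follows from (10) and Lem. 1.

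*The limit $h\to\infty$:* By Donsker's theorem, $\omega_h$ converges in distribution to $\sigma B$, uniformly on compact sets. The fourth moment and Doob's inequality give

$$\mathsf P\Bigl[\sup_{|x|\le\rho}|\omega_h(x)|>z\Bigr]\le C\rho^2/z^4\quad\text{for }\rho\ge1.$$

Let $J(\omega)=\sup_x\{|\omega(x)|-|x|\}$. Summing over the range $|x|\le z$ and the ranges $2^iz\le|x|\le2^{i+1}z$, $i\ge0$, yields $\mathsf P[J(\omega_h)>z]\le C/z^2$ for $z\ge1$. The same bound holds for $\sigma B$.

Since $\Gamma_t(x)\ge2|x|-2t$, the extrema in $\Psi_K^\pm(\omega)$ are attained in a compact set that depends only on $K$, $\kappa$, and an upper bound on $J(\omega)$. Moreover, uniformly in $K\ge2$,

$$-J-C\le\Psi_K^-\le\Psi_K^+\le J+C.$$

For fixed $K$, the variables $\Psi_K^\pm(\omega_h)$ thus converge in distribution to $\Psi_K^\pm(\sigma B)$. They are uniformly integrable, so their means converge as well.

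*The limit $K\to\infty$:* Let $\omega$ be continuous with $J(\omega)<\infty$, and let $\kappa>0$. The functions $\Gamma_{\kappa+1/K}$ increase to $x^2/(2\kappa)$. By compactness,

$$\Psi_K^+(\omega)\downarrow\max_x\{\omega(x)-x^2/(2\kappa)\}.$$

For each fixed $y$, the inner infimum in $\Psi_K^-(\omega)$ tends to $\omega(y)$. Hence $\Psi_K^-(\omega)$ has the same limit. For $\kappa=0$, the same argument with $y=0$ shows that both limits equal $\omega(0)$.

By Brownian scaling, the limit for $\omega=\sigma B$ has the law of $(\sigma^4\kappa)^{1/3}M$. Together with (18) and dominated convergence, this proves the convergence of the law and of the mean of $X_h$. Since $an_*-A(-n_*,0)$ has mean zero, (7) follows.

For $\kappa<0$, exchange the roles of the two signs in (16). Take the lower sign with $t=|\kappa|+1/K$ and $y=0$, and the upper sign with $t=1/K$. This gives (18) with $(X_h,\omega_h,\kappa)$ replaced by $(-X_h,-\omega_h,|\kappa|)$. As $-B$ has the law of $B$, the rest of the proof is unchanged. ∎

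### Proof of Cor. 2

Let $F$ be the distribution function of $S$, so that $G_b(x)=\mathsf E[F(x-W_b)]$. For small $p$, put

$$Z_\pm=q(b\pm p)-W_{b\pm p},\qquad\bar x=\tfrac12\bigl(q(b+p)+q(b-p)\bigr).$$

Then $\mathsf E[F(Z_\pm)]=\alpha$. Convexity of $W_b$ in $b$ gives $\bar x-W_b\ge(Z_++Z_-)/2$. Since $F'$ is Lipschitz, part 2) of Lem. 1 yields

$$G_b(\bar x)\ge\mathsf E\bigl[F\bigl(\tfrac12(Z_++Z_-)\bigr)\bigr]\ge\alpha-C\,\mathsf E[(Z_+-Z_-)^2]\ge\alpha-Cp^2.$$

By part 1), $\bar x\ge q(b)-Cp^2$, locally uniformly in $b$. On each compact interval, the continuous function $q(b)+Cb^2$ is therefore convex for some $C$.

A convex function has a second-order expansion almost everywhere, with second derivative equal to the density of the absolutely continuous part of its distributional second derivative. The singular part is non-negative. Thus (6) holds almost everywhere, and $\kappa\ge0$ almost everywhere would imply that $q$ is convex.

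The service times in Cor. 1 have a Lipschitz density and a non-convex $q$. Hence $\kappa<0$ on a set of positive measure, and the last claim follows from (7). ∎
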